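\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\smodels}{\textsc{smodels}}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Head}{\mathrm{Head}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\Dep}{\mathrm{Dep}^{+}}
\newcommand{\up}{\mathord{\uparrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Direct Proof of the Module Theorem\\ for \smodels{} Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{module theorem} of Oikarinen and Janhunen concerns two
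\smodels{} program modules that have disjoint outputs, keep their hidden
atoms private, and have no positive recursion between them. It states
that the stable models of their join are the unions of compatible stable
models of the two modules. We prove this theorem, as originally stated,
in a few paragraphs and from the definition of a least model. If
compatible stable models had an unstable union, we could take a model of
the reduct that misses a smallest nonempty part of that union. Such a
model misses an output atom of each module, and these two atoms depend
positively on each other. The proof treats weight rules, choice rules,
and hidden atoms uniformly. It uses no completion, loop formulas,
translation, or splitting lemma, and it does not decompose the dependency
graph.
\end{abstract}

\noindent\textit{Keywords:} answer set programming, module theorem,
compositional semantics, stable model semantics, least model

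%--------------------------------------------------------------------
\section{Introduction}

In \emph{answer set programming} (ASP), a search problem is described by
a logic program whose \emph{stable models} \cite{GL88} encode its
solutions. Stability is a global property: a candidate must be the least
model of a reduct formed from all rules of the program. When a program is
assembled from parts, it is therefore not evident that stability can be
checked one part at a time.

Oikarinen and Janhunen \cite{OJ08} showed that it can, for finite ground
programs of the \smodels{} system \cite{SNS02}, if the parts respect each
other's interfaces and positive recursion stays inside the parts. This is
their \emph{module theorem}. Its original proof passes through the theorem
on loop formulas and a translation into normal programs. Later proofs
obtain results of this kind from splitting lemmas for more general
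languages.

Our goal is a simpler proof of the same theorem. The hypothesis forbids
just one thing, namely two output atoms, one from each module, that depend
positively on each other. We produce such a pair directly from a supposed
counterexample. Let $M$ be stable for each module, and suppose that some
model $N$ of the joint reduct misses an atom of $M$. If $N$ misses an atom
of one module, it must miss an input of that module, and this input is an
output of the other module. Thus $N$ misses an output of each. Moreover,
$N$ remains a model when we add an atom together with everything that
depends on it. So if $N$ misses as few atoms as possible, each of the two
outputs depends on the other.

The paper is organized as follows. Section~\ref{sec:related} reviews the
known proofs and identifies the ideas that we borrow.
Section~\ref{sec:prelim} recalls \smodels{} programs. In
Section~\ref{sec:modules} we define modules, state and prove the module
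theorem, and compare the proof with its predecessors.
Section~\ref{sec:more} records what the proof gives when positive
recursion between modules is allowed, and Section~\ref{sec:conclusions}
concludes.

%--------------------------------------------------------------------
\section{Earlier proofs of compositionality}
\label{sec:related}

The \emph{splitting-set theorem} of Lifschitz and Turner \cite{LT94}
covers two parts with no recursion between them. Oikarinen and Janhunen
adapted the interfaces of Gaifman and Shapiro \cite{GS89} and admitted
negative recursion between modules, first for normal programs \cite{OJ06}
and then for \smodels{} programs \cite{OJ08}. Two approaches to proving
such theorems are relevant here.

The first uses \emph{loop formulas}. In \cite{OJ08}, the normal case is
derived from the characterization of stable models by Lin and Zhao
\cite{LZ04}. A second theorem transfers compositionality along suitable
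translations. A third verifies that a translation removing weight and
choice rules is suitable. Janhunen et al.~\cite{JOTW09} also use
completion and loop formulas to treat disjunctive programs.

The second uses \emph{symmetric splitting}, introduced for first-order
formulas by Ferraris et al.~\cite{FLLP09}. Babb and Lee \cite{BL12} derive
a module theorem from it. Harrison and Lifschitz \cite{HL16} extend it to
infinitary propositional formulas, and Fandinno and Lierler \cite{FL23}
refine the dependencies involved. The argument in \cite{HL16}, which
adapts that of \cite{FLLP09}, is the simplest earlier one known to us, and
we use it as the point of comparison in Section~\ref{sec:comparison}.

Our extremal choice comes from the study of \emph{elementary loops}.
Building on Gebser and Schaub \cite{GS05}, Gebser, Lee, and Lierler
\cite[Theorem~2]{GLL11} show that a minimal nonempty unfounded set of a
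normal program is an elementary loop, and hence strongly connected. See
also the reachability argument of Fassetti and Palopoli
\cite[Theorem~1]{FP10}. The set $M\setminus N$ in our proof plays the role
of such a minimal set. We use this idea but none of these results. Our
contribution is to make the choice directly among the models of the
reduct, and to let the two interfaces supply the forbidden pair of
outputs.

%--------------------------------------------------------------------
\section{Preliminaries: \smodels{} programs}
\label{sec:prelim}

The definitions here and in Sections~\ref{sec:syntax}
and~\ref{sec:composing} follow \cite{OJ08}. An \smodels{} program $R$ is a
finite set of \emph{weight rules} and \emph{choice rules}, written
\begin{gather}
a\IF w\leq\{B=W_B,\ \naf C=W_C\}, \label{eq:weight}\\
\{A\}\IF B,\naf C. \label{eq:choice}
\end{gather}
Here $a$ is an atom, $A\neq\emptyset$, $B$, and $C$ are finite sets of
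atoms, and $\naf$ is default negation. The bound $w$ and the weights $w_b$
and $w_c$ of the literals $b$ and $\naf c$ are natural numbers. The
\emph{head atoms} are $a$ and the members of $A$, respectively, and $B$ is
the \emph{positive body}. The set of all head atoms of $R$ is $\Head(R)$.
A normal rule $a\IF B,\naf C$ abbreviates \eqref{eq:weight} with unit
weights and $w=|B|+|C|$. It is a \emph{fact} if $B=C=\emptyset$.

A \emph{positive} rule is a weight rule with $C=\emptyset$. Its body
\emph{holds} in a set $X$ of atoms if $w\leq\sum_{b\in B\cap X}w_b$. The
set $X$ is a \emph{model} of a set $Q$ of positive rules, written
$X\models Q$, if it contains the head of every rule of $Q$ whose body holds
in $X$. A body that holds in $X$ holds in every superset of $X$, so an
intersection of models is a model. Since $\Head(Q)$ is a model, $Q$ has a
\emph{least model} $\LM(Q)\subseteq\Head(Q)$.

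\begin{definition}
For a set $M$ of atoms, the \emph{reduct} $R^M$ consists of the following
positive rules:
\begin{enumerate}
\item $a\IF w'\leq\{B=W_B\}$ for each rule \eqref{eq:weight} of $R$, where
$w'=\max(0,\,w-\sum_{c\in C\setminus M}w_c)$;
\item $a\IF B$ for each rule \eqref{eq:choice} of $R$ with
$C\cap M=\emptyset$ and each $a\in A\cap M$.
\end{enumerate}
\end{definition}

The \emph{positive dependency graph} $\Dep(R)$ has an edge from $b$ to $a$
whenever some rule of $R$ has $b$ in its positive body and $a$ as a head
atom. We write $b\leq a$ if $b=a$ or there is a path from $b$ to $a$. Two
distinct atoms $a$ and $b$ lie in the same \emph{strongly connected
component} (SCC) exactly when $a\leq b$ and $b\leq a$.

%--------------------------------------------------------------------
\section{\smodels{} program modules}
\label{sec:modules}

We first recall modules and their composition, and then turn to the proof.

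\subsection{Syntax and semantics of modules}
\label{sec:syntax}

\begin{definition}
A \emph{module} $\PP=\tuple{R,I,O,H}$ consists of an \smodels{} program
$R$ and pairwise disjoint sets $I$, $O$, and $H$ of \emph{input},
\emph{output}, and \emph{hidden} atoms. Every atom of $R$ must belong to
$\At(\PP)=I\cup O\cup H$, and $\Head(R)\subseteq O\cup H$.
\end{definition}

\begin{definition}
\label{def:stable}
For $M\subseteq\At(\PP)$, let $\PP^M=R^M\cup\{a.\mid a\in M\cap I\}$. The
set $M$ is a \emph{stable model} of $\PP$ if $M=\LM(\PP^M)$. The set of
stable models is denoted by $\SM(\PP)$.
\end{definition}

This is Definition~4.6 of \cite{OJ08}. Definition~4.4 of that paper gives
the same semantics by evaluating the inputs in rule bodies. For
completeness, Appendix~\ref{app} checks that the two agree.

\subsection{Composing modules}
\label{sec:composing}

From now on, $\PP_i=\tuple{R_i,I_i,O_i,H_i}$ for $i=1,2$.

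\begin{definition}
If $O_1\cap O_2$, $H_1\cap\At(\PP_2)$, and $H_2\cap\At(\PP_1)$ are all
empty, the \emph{composition} of the two modules is defined as
\[
\PP_1\oplus\PP_2=
\tuple{R_1\cup R_2,\ (I_1\setminus O_2)\cup(I_2\setminus O_1),\
O_1\cup O_2,\ H_1\cup H_2}.
\]
If, in addition, no SCC of $\Dep(R_1\cup R_2)$ meets both $O_1$ and $O_2$,
the \emph{join} $\PP_1\sqcup\PP_2$ is defined and equals
$\PP_1\oplus\PP_2$.
\end{definition}

\begin{definition}
Sets $M_1\subseteq\At(\PP_1)$ and $M_2\subseteq\At(\PP_2)$ are
\emph{compatible} if $M_1\cap(I_2\cup O_2)=M_2\cap(I_1\cup O_1)$. The
\emph{natural join} $\SM(\PP_1)\bowtie\SM(\PP_2)$ consists of the unions
$M_1\cup M_2$ of compatible $M_1\in\SM(\PP_1)$ and $M_2\in\SM(\PP_2)$.
\end{definition}

\begin{theorem}[Module theorem {\cite[Theorem~4.14]{OJ08}}]
\label{thm:module}
Any two \smodels{} program modules $\PP_1$ and $\PP_2$ whose join is
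defined satisfy
\[
\SM(\PP_1\sqcup\PP_2)=\SM(\PP_1)\bowtie\SM(\PP_2).
\]
\end{theorem}

\begin{example}
Let $\PP_1$ have the rules $\{h\}\IF b$ and $a\IF h$, with input $b$,
output $a$, and hidden atom $h$. Its stable models are $\emptyset$,
$\{b\}$, and $\{a,b,h\}$. Let $\PP_2$ have input $a$, output $b$, and the
rule $b\IF\naf a$. Its stable models are $\{a\}$ and $\{b\}$. The join is
defined, and its only stable model is $\{b\}$.

If the rule of $\PP_2$ is changed to $b\IF a$, then $\{a,b,h\}$ belongs to
the natural join but is not stable for the composition. The join is now
undefined, since $a\leq b$ and $b\leq a$. \hfill$\blacksquare$
\end{example}

\subsection{Proving the module theorem using least models}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:module}]
Let $\PP=\PP_1\sqcup\PP_2=\tuple{R,I,O,H}$. No hidden atom is shared, so
the compatible pairs are exactly the pairs of projections
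$M_i=M\cap\At(\PP_i)$ of sets $M\subseteq\At(\PP)$. Fix such an $M$. We
must show that
\[
M=\LM(\PP^M)\quad\iff\quad M_i=\LM(\PP_i^{M_i})\ \text{ for } i=1,2.
\]
Since $R^M=R_1^{M_1}\cup R_2^{M_2}$, we have $M\models\PP^M$ if and only if
$M_i\models\PP_i^{M_i}$ for both $i$. Thus either side makes all three sets
models of their reducts, and only leastness is in question.

\medskip\noindent
($\Rightarrow$) Let $U=M_1\setminus\LM(\PP_1^{M_1})$, a subset of
$O_1\cup H_1$. The set $M\setminus U$ satisfies $R_1^{M_1}$, because its
projection to $\At(\PP_1)$ is $\LM(\PP_1^{M_1})$. It also satisfies the
other rules of $\PP^M$: their heads lie in $O_2\cup H_2\cup I$, hence
outside $U$, and a body that holds in $M\setminus U$ holds in the model
$M$. As $M$ is the least model, $U=\emptyset$. The case of $M_2$ is
symmetric.

\medskip\noindent
($\Leftarrow$) Suppose that $M$ is not the least model of $\PP^M$. Among
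the models $N$ of $\PP^M$ with $M\setminus N\neq\emptyset$, choose one
that minimizes $|M\setminus N|$. This number is finite, since
$M\setminus N\subseteq M\setminus I\subseteq\Head(R)$. Call the atoms of
$M\setminus N$ \emph{missing}.

If $M_1$ contains a missing atom, then so does $I_1$. Otherwise $N$ would
be a model of $\PP_1^{M_1}$ that does not include the least model $M_1$.
No atom of $I$ is missing, so this missing input belongs to $O_2$, and
therefore to $M_2$. The same holds with the indices exchanged. Starting
from any missing atom and applying this observation twice, we obtain
missing atoms $a\in O_1$ and $b\in O_2$.

Let $\up a=\{c\mid a\leq c\}$. Then $N\cup\up a$ is a model of $\PP^M$: a
rule with a body atom in $\up a$ has its head in $\up a$, and the body of
any other rule has the same value as in $N$. This model contains $a$, so
it omits fewer atoms of $M$ than $N$ does. By the choice of $N$ it omits
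none, and hence $a\leq b$. Symmetrically, $b\leq a$. Thus an SCC meets
both $O_1$ and $O_2$, contrary to the definition of the join.
\end{proof}

By induction, the theorem extends to any defined join
$(\cdots(\PP_1\sqcup\PP_2)\sqcup\cdots)\sqcup\PP_n$: a set of its atoms is
stable if and only if each projection to $\At(\PP_i)$ is stable for
$\PP_i$.

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

The proof above replaces all three stages of the proof in \cite{OJ08},
including its appeal to the Lin--Zhao theorem. No translation is needed
because we use only two properties of a body in the reduct: it is
monotone, and its value is determined by the atoms that occur in it.

The splitting theorem of \cite{HL16} covers a much larger language than
ours. Four of its six lemmas are proved by induction on formulas, and
these inductions would disappear for \smodels{} rules. A fair comparison
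is therefore with that argument specialized to the present setting. Its
harder direction would run as follows.
\begin{enumerate}
\item Convert the hypothesis on outputs into the separability required by
the splitting lemma, namely that every SCC of non-input atoms lies in
$O_1\cup H_1$ or in $O_2\cup H_2$. This takes an argument about where a
path through hidden atoms can cross between the modules.
\item Take a smaller model of the reduct and restrict the graph, with its
separable partition, to the atoms that this model omits.
\item Find in the restricted graph a nonempty set that is closed under
dependencies and lies in one part. Its existence is proved by excluding
walks that alternate forever between the parts \cite[Lemma~5]{HL16}.
\item Show that deleting this set alone from $M$ leaves a model
\cite[Lemma~4]{HL16}, which contradicts stability in one module.
\end{enumerate}
Our remark that $N\cup\up a$ is a model is the counterpart of Step~4, and
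our forward direction is the usual deletion argument, as in
\cite[Lemma~6]{HL16}. The saving is in Steps~1--3, which contain all the
graph theory. They are replaced by the choice of $N$ and the observation
about missing inputs. That observation delivers output atoms at once, so
we never need to locate a hidden atom in the graph or to fit a set of
atoms inside one module. A proof by way of the theorem on minimal
unfounded sets in \cite{GLL11} would still need Step~1, as well as a
version of that theorem for weight rules and inputs.

%--------------------------------------------------------------------
\section{More on program composition}
\label{sec:more}

The condition on SCCs enters the proof only in its last sentence. The
proof therefore also shows where compositionality can fail for $\oplus$.
Dependency graphs relative to an interpretation, as in the next statement,
also appear in \cite{GLL11,FL23}.

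\begin{corollary}
Suppose that $\PP_1\oplus\PP_2$ is defined. Then
$\SM(\PP_1\oplus\PP_2)\subseteq\SM(\PP_1)\bowtie\SM(\PP_2)$. Every $M$ in
the natural join that is not stable for $\PP_1\oplus\PP_2$ contains atoms
$a\in O_1\cap I_2$ and $b\in O_2\cap I_1$ that lie in one SCC of
$\Dep((R_1\cup R_2)^M)$.
\end{corollary}

\begin{proof}
The forward direction of the proof of Theorem~\ref{thm:module} gives the
inclusion. In the backward direction, each of $a$ and $b$ is found as a
missing input of the other module. The set $N\cup\up a$ is still a model
if $\up a$ is computed in the dependency graph of the reduct, and likewise
for $b$.
\end{proof}

%--------------------------------------------------------------------
\section{Conclusions}
\label{sec:conclusions}

We have proved the module theorem for \smodels{} programs under its
original hypotheses, using only the definitions and the existence of least
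models. Deleting atoms from a model shows that global stability implies
local stability. For the converse, the interfaces turn one missing atom
into a missing output of each module, and an extremal choice of the model
makes these outputs positively interdependent. The consequences drawn from
the theorem in \cite{OJ08}, such as the congruence property of modular
equivalence, can now be based on this argument.

%--------------------------------------------------------------------
\appendix
\section{The two definitions of stability}
\label{app}

Let $\PP=\tuple{R,I,O,H}$, $M\subseteq\At(\PP)$, and $J=M\cap I$.
Definitions~4.3 and~4.4 of \cite{OJ08} call $M$ stable if
$M\setminus I=\LM(R^{M,I})$. Here $R^{M,I}$ consists of
\begin{enumerate}
\item $a\IF w''\leq\{B\setminus I=W_{B\setminus I}\}$ for each rule
\eqref{eq:weight} of $R$, where
\[
w''=\max\Bigl(0,\ w-\sum_{b\in B\cap J}w_b-\sum_{c\in C\setminus M}w_c\Bigr);
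\]
\item $a\IF B\setminus I$ for each rule \eqref{eq:choice} of $R$ with
$B\cap I\subseteq M$ and $C\cap M=\emptyset$, and each $a\in A\cap M$.
\end{enumerate}
This is $R^M$ with the atoms of $J$ evaluated as true and those of
$I\setminus J$ as false. No head atom of $R$ is in $I$, so for every set
$X$ disjoint from $I$,
\[
X\models R^{M,I}\quad\iff\quad X\cup J\models\PP^M .
\]
The set $\LM(R^{M,I})$ is disjoint from $I$. The set $\LM(\PP^M)$ has the
form $X\cup J$ with $X$ disjoint from $I$, because
$J\subseteq\LM(\PP^M)\subseteq\Head(R)\cup J$. Hence
$\LM(\PP^M)=\LM(R^{M,I})\cup J$, and the condition
$M\setminus I=\LM(R^{M,I})$ is equivalent to that of
Definition~\ref{def:stable}.

%--------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{BL12}
J.~Babb and J.~Lee. Module theorem for the general theory of stable
models. \emph{Theory and Practice of Logic Programming} 12(4--5), 2012.
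arXiv:1210.5222.

\bibitem{FL23}
J.~Fandinno and Y.~Lierler. Splitting answer set programs with respect to
intensionality statements. In \emph{Proc.\ AAAI}, 2023. Extended version:
arXiv:2503.19762.

\bibitem{FP10}
F.~Fassetti and L.~Palopoli. On the complexity of identifying head
elementary set free programs. \emph{Theory and Practice of Logic
Programming} 10(1), 2010. arXiv:0905.3802.

\bibitem{FLLP09}
P.~Ferraris, J.~Lee, V.~Lifschitz, and R.~Palla. Symmetric splitting in
the general theory of stable models. In \emph{Proc.\ IJCAI}, 797--803,
2009.

\bibitem{GS89}
H.~Gaifman and E.~Shapiro. Fully abstract compositional semantics for
logic programs. In \emph{Proc.\ POPL}, 134--142, 1989.

\bibitem{GLL11}
M.~Gebser, J.~Lee, and Y.~Lierler. On elementary loops of logic programs.
\emph{Theory and Practice of Logic Programming} 11(6), 2011.
arXiv:1012.5847.

\bibitem{GS05}
M.~Gebser and T.~Schaub. Loops: relevant or redundant? In
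\emph{Proc.\ LPNMR}, 53--65, 2005.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz. The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP}, 1070--1080, 1988.

\bibitem{HL16}
A.~Harrison and V.~Lifschitz. Stable models for infinitary formulas with
extensional atoms. \emph{Theory and Practice of Logic Programming}
16(5--6), 771--786, 2016. arXiv:1608.01603.

\bibitem{JOTW09}
T.~Janhunen, E.~Oikarinen, H.~Tompits, and S.~Woltran. Modularity aspects
of disjunctive stable models. \emph{Journal of Artificial Intelligence
Research} 35, 813--857, 2009.

\bibitem{LT94}
V.~Lifschitz and H.~Turner. Splitting a logic program. In
\emph{Proc.\ ICLP}, 23--37, 1994.

\bibitem{LZ04}
F.~Lin and Y.~Zhao. ASSAT: computing answer sets of a logic program by SAT
solvers. \emph{Artificial Intelligence} 157, 115--137, 2004.

\bibitem{OJ06}
E.~Oikarinen and T.~Janhunen. Modular equivalence for normal logic
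programs. In \emph{Proc.\ ECAI}, 412--416, 2006.

\bibitem{OJ08}
E.~Oikarinen and T.~Janhunen. Achieving compositionality of the stable
model semantics for \smodels{} programs. \emph{Theory and Practice of
Logic Programming} 8(5--6), 717--761, 2008. arXiv:0809.4582.

\bibitem{SNS02}
P.~Simons, I.~Niemel\"a, and T.~Soininen. Extending and implementing the
stable model semantics. \emph{Artificial Intelligence} 138, 181--234,
2002.

\end{thebibliography}

\end{document}
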